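# A low-storage derivative-free method for monotone systems of equations with outlying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear conjugate gradient method stores a few vectors and is insensitive to a few large eigenvalues. We show that both properties can be obtained for strongly monotone nonlinear systems. Let $g:R^n\to R^n$ be continuously differentiable, $\mu$-strongly monotone and $L$-Lipschitz, and suppose that at every point at most $r$ singular values of its Jacobian exceed $\ell$. The corresponding singular subspaces are unknown and may vary from point to point. Given these bounds, a deterministic method that uses only values of $g$ reduces the residual by a factor $\varepsilon$ in $\mathrm{poly}(r,\log(2L/\ell))\,(\ell/\mu)\log(2L/(\mu\varepsilon))$ evaluations, in exact arithmetic. It stores $O(n)+\mathrm{poly}(r,\log(2L/\ell))$ numbers. If the Jacobian is symmetric, $\ell/\mu$ can be replaced by its square root. The evaluation bounds involve neither $n$ nor a modulus of continuity of the Jacobian. A lower bound for deterministic methods shows that in the symmetric case some power of $r$ must multiply $\sqrt{\ell/\mu}$, in contrast with linear systems.

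**MSC:** 65H10; 90C25; 90C33

**Keywords:** Monotone equations; Conjugate gradient method; Outlying singular values; Low storage; Evaluation complexity

## 1. Introduction

We study the system

$$g(x)=0,\qquad x\in R^n, \tag{1.1}$$

where $g:R^n\to R^n$ is continuously differentiable and monotone. Only values of $g$ can be computed, and $n$ is so large that only a few vectors of length $n$ can be stored.

The spectral residual method [11] and derivative-free conjugate gradient methods were designed for this situation. Cheng, Xiao and Hu [3] proposed a family of the latter kind, motivated by the efficiency and low storage of conjugate gradients in optimization. Their convergence theorem is asymptotic. Its proof treats the conjugate terms as a vanishing perturbation of the residual direction, so it does not tell whether the advantages of conjugacy carry over to (1.1).

For linear systems a principal advantage is well understood. Suppose that all eigenvalues of a symmetric matrix are at least $\mu>0$ and at most $r$ of them exceed $\ell$. In exact arithmetic, the conjugate gradient method reduces the energy norm of the error by a factor $\varepsilon$ in

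$$r+O\big(\sqrt{\ell/\mu}\,\log(2/\varepsilon)\big) \tag{1.2}$$

steps, however large the $r$ outlying eigenvalues are [2]. It never stores their eigenvectors. For general matrices, the normal equations give a similar bound in terms of singular values, and this bound is optimal [4].

For nonlinear systems the known bounds are of a different kind. If $g$ is $\mu$-strongly monotone and $L$-Lipschitz, the extragradient method needs $O(L/\mu)$ evaluations per digit [19]. For gradient mappings, Nesterov's method needs $O(\sqrt{L/\mu})$ [15]. Bounds for derivative-free nonmonotone line search methods are given in [7]. None of these bounds distinguishes one large singular value from many. Cutting plane methods depend only logarithmically on $L$, but they need order $n$ evaluations per digit and order $n^2$ storage [14,20].

Several minimization methods do profit from the spectrum of the Hessian. They use either a fixed known matrix that bounds the Hessian [5], or second-order information together with a bound on the variation of the Hessian [6,10]. Bundle methods, which use function values and stored cuts, can converge linearly for convex functions made of finitely many smooth pieces [22].

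This leaves a natural question. *Suppose that a strongly monotone mapping has only a few large singular values at each point, and that nothing is known about how its Jacobian varies. Can these singular values be made nearly harmless, using only values of the mapping and the storage of a few vectors?*

We prove that they can. Let $g$ be $\mu$-strongly monotone and $L$-Lipschitz, and let at most $r$ singular values of its Jacobian exceed $\ell$ at every point of $R^n$. Put $K=1+L/\ell$. For an integer

$$N=O\big(r\log K\,\log(2r\log_2K)\big),$$

our method stores $O(n+N^2)$ numbers and reduces the residual by a factor $\varepsilon$ in

$$O\Big(N^5\log(NK)\,\frac{\ell}{\mu}\,\log\frac{2L}{\mu\varepsilon}\Big)$$

evaluations of $g$ (Theorem 3.1). If the Jacobian is symmetric, $N^5\ell/\mu$ improves to $N^{7/2}\sqrt{\ell/\mu}$ (Theorem 3.2). To our knowledge, no bound that is independent of $n$ and polylogarithmic in $L$ was known under these assumptions, even with unlimited storage. The powers of $\ell/\mu$ match the lower bounds known for the case $L=\ell$ [14,21]. Theorem 4.1 shows that the additive form of (1.2) is impossible for deterministic methods on nonlinear systems.

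The proof has two main ingredients. The first is a volume inequality for monotone mappings (Lemma 3.3), which turns the pointwise condition on the Jacobian into a restriction on finitely many values of $g$. It combines Minty's parametrization [12] (see also [1]) with a comparison of volumes in the spirit of Alexandrov's estimates for convex functions [8]. The second is that a search subspace need not contain the stiff directions, but only has to be far enough from orthogonal to them. It can therefore be spanned by sparse vectors whose total storage is $O(n)$.

These are complexity results in exact arithmetic. The method needs upper estimates of $\ell$ and $N$, and its symmetric variant also needs $\mu$. We do not claim that the powers of $N$ are sharp, we do not treat small outlying singular values, and we report no numerical experiments.

Section 2 states the algorithms and Section 3 analyzes them. Section 4 contains an example and the lower bound.

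We write $J(x)$ for the Jacobian of $g$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_i(A)=0$ when $i$ exceeds the order of $A$. All constants in $O(\cdot)$ are absolute.

## 2. Algorithm

For a symmetric positive definite linear system, the conjugate gradient iterates $y_j$ started at $x$ are characterized by

$$y_j\in x+Z_j,\qquad g(y_j)\perp Z_j,\qquad Z_{j+1}=Z_j+\mathrm{span}\{g(y_j)\},\qquad Z_0=\{0\}. \tag{2.1}$$

Linearity and symmetry reduce (2.1) to a short recurrence, and the methods of [3] carry such recurrences over to (1.1). We carry over the orthogonality condition instead. It is a monotone system in $j$ unknowns, which a cutting plane method solves at a cost logarithmic in its condition number.

Storing $Z_j$ would take $j$ full vectors. We avoid this by truncation, a device familiar from gradient compression [18]. Fix a positive integer $N$. For $w\ne0$, let $\mathcal T(w)$ be obtained by keeping $\lceil n/N\rceil$ components of $w$ of largest absolute value, setting the others to zero, and normalizing. Then

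$$\|\mathcal T(w)\|=1,\qquad \mathcal T(w)^Tw\ge \|w\|/\sqrt N. \tag{2.2}$$

Given $\ell>0$, define

$$\theta=\frac1{30N},\qquad \Lambda=\frac{\ell}{\theta},\qquad \beta=\frac{\theta^3}{3\ell}. \tag{2.3}$$

The following procedure takes the place of a line search. Its output is denoted by $\mathcal S(x)$.

**Algorithm 2.1** (*Sparse subspace search*).

**Step 1.** Given $x\in R^n$, return $x$ if $g(x)=0$. Otherwise set $Z_0=\{0\}$ and $j=0$.

**Step 2.** Let $P_j$ be the orthogonal projector onto $Z_j$. Find $y_j\in x+Z_j$ such that

$$\|P_jg(y_j)+\Lambda(y_j-x)\|\le\frac\theta4\|g(y_j)\|,\qquad \Lambda\|y_j-x\|\le2\|g(x)\|. \tag{2.4}$$

For $j=0$ take $y_0=x$. For $j\ge1$ use the cutting plane method described in Lemma 3.1.

**Step 3.** If $\|P_jg(y_j)\|\ge\theta\|g(y_j)\|$, return $y_j$.

**Step 4.** Set

$$w_j=(I-P_j)g(y_j),\qquad z_j=\mathcal T(w_j),\qquad Z_{j+1}=Z_j+\mathrm{span}\{z_j\}.$$

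Increase $j$ by one and go to Step 2.

We combine this search with the hyperplane projection of Solodov and Svaiter [17].

**Algorithm 2.2** (*General case*).

**Step 1.** Choose $x_0\in R^n$ and $\varepsilon\in(0,1)$. Set $k=0$.

**Step 2.** If $\|g(x_k)\|\le\varepsilon\|g(x_0)\|$, stop.

**Step 3.** Compute $y=\mathcal S(x_k)$ and set

$$\alpha_k=\frac{g(y)^T(x_k-y)}{\|g(y)\|^2},\qquad x_{k+1}=x_k-\alpha_kg(y).$$

Increase $k$ by one and go to Step 2.

When the Jacobian is symmetric, we use an accelerated proximal scheme of the type in [13,15]. It needs the modulus $\mu$ of strong monotonicity, but no values of a potential.

**Algorithm 2.3** (*Symmetric case*).

**Step 1.** Choose $x_0\in R^n$ and $\varepsilon\in(0,1)$. Set $v_0=x_0$, $\tau=\sqrt{\beta\mu}$ and $k=0$.

**Step 2.** If $\|g(x_k)\|\le\varepsilon\|g(x_0)\|$, stop.

**Step 3.** Set

$$\bar x_k=\frac{x_k+\tau v_k}{1+\tau},\qquad x_{k+1}=\mathcal S(\bar x_k),\qquad v_{k+1}=\frac{v_k+\tau x_{k+1}-(\tau/\mu)g(x_{k+1})}{1+\tau}.$$

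Increase $k$ by one and go to Step 2.

**Remark.** (1) In Step 4 of Algorithm 2.1 we have $w_j\neq0$, $w_j\perp Z_j$ and $z_j^Tw_j>0$. Hence the vectors $z_j$ are linearly independent. The Cholesky factor of their Gram matrix provides $P_j$ and orthonormal coordinates on $Z_j$, without forming a dense basis.

(2) Earlier vectors $y_j$, $g(y_j)$ and $w_j$ are not kept, and the $z_j$ are discarded when the search returns. Lemma 3.4 shows that at most $N$ vectors $z_j$ are created. Together they have at most $n+N$ nonzero components.

## 3. Convergence analysis

We work under the following hypotheses.

**Assumption 3.1.** The mapping $g:R^n\to R^n$ is continuously differentiable. There are constants $0<\mu\le\ell\le L$ and an integer $r\ge1$ such that

(i) $(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in R^n$;

(ii) $\sigma_1(J(x))\le L$ and $\sigma_{r+1}(J(x))\le\ell$ for all $x\in R^n$.

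Throughout this section $K=1+L/\ell\ge2$, and the integer $N$ satisfies

$$N\ge6r\,\log_2K\,\log_2(30N). \tag{3.1}$$

The least such $N$ is $O(r\log K\log(2r\log_2K))$.

We use three published facts.

**(F1)** A continuous strongly monotone mapping of a Euclidean space into itself is a homeomorphism onto that space [16, Section 6.4]. In particular, (1.1) has a unique solution $x^*$.

**(F2)** Let $\Omega$ be a compact convex set with $0$ in its interior. If $H$ is continuous on $\Omega$ and $H(v)^Tv\ge0$ on the boundary of $\Omega$, then $H$ has a zero in $\Omega$ [16, Section 6.3].

**(F3)** Let a convex set $C\subset R^j$ lie in the ball of radius $R_1$ about the origin and contain a ball of radius $R_2$. Suppose that, for each queried point $u\notin C$, an oracle supplies a vector $h$ with $h^T(v-u)<0$ for all $v\in C$. Then Vaidya's deterministic method queries a point of $C$ within $O(j\log(2jR_1/R_2))$ queries. It stores $O(j^2)$ numbers [20].

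The first lemma bounds the cost of Step 2 of the search.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $g(x)\ne0$ and $1\le j\le N$. A point $y_j\in x+Z_j$ satisfying (2.4) can be found with $O(N\log(NK))$ evaluations of $g$ and $O(n+N^2)$ storage.*

**Proof.** For $u\in Z_j$ put $H(u)=P_jg(x+u)+\Lambda u$. This mapping of $Z_j$ into itself is $\Lambda$-strongly monotone. It is $K\Lambda$-Lipschitz, because $L+\Lambda\le K\Lambda$. By (F1) it has a zero $u^*$, and

$$\|u^*\|\le \|H(0)\|/\Lambda\le R_0:=\|g(x)\|/\Lambda.$$

Since $\Lambda\|u^*\|=\|P_jg(x+u^*)\|$, we also have

$$\|g(x)\|\le\|g(x+u^*)\|+L\|u^*\|\le K\|g(x+u^*)\|.$$

Put $\delta=\theta R_0/(8K^2)$. If $\|u-u^*\|\le\delta$, then $\|u\|\le2R_0$ and

$$\|H(u)\|\le K\Lambda\delta=\frac{\theta\|g(x)\|}{8K},\qquad \|g(x+u)\|\ge\frac{\|g(x)\|}{K}-L\delta\ge\frac{\|g(x)\|}{2K}.$$

Thus $x+u$ satisfies (2.4) whenever $\|u-u^*\|\le\delta$.

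Apply (F3) to the ball $C\subset Z_j$ with center $u^*$ and radius $\delta/K$, with $R_1=2R_0$. Stop at the first query $u$ for which $x+u$ satisfies (2.4). It remains to give a separating vector at every other query.

If $\|u\|>2R_0$, take $h=u$. Otherwise take $h=H(u)$. In this case $\|u-u^*\|>\delta$, so $h\ne0$ and

$$h^T(u-u^*)\ge\Lambda\|u-u^*\|^2\ge\frac{\|h\|\,\|u-u^*\|}{K}>\frac{\delta}{K}\|h\|.$$

In both cases $h^T(v-u)<0$ for all $v\in C$. Every point of $C$ passes the stopping test, and $R_1/R_2=480NK^3$. The claim follows from (F3). □

The second lemma describes the output of the search. Its constants do not contain $L$.

**Lemma 3.2.** *If Algorithm 2.1 returns $y$, then*

$$g(y)^T(x-y)\ge\tfrac23\Lambda\|x-y\|^2\quad\text{and}\quad g(y)^T(x-y)\ge\beta\|g(y)\|^2. \tag{3.2}$$

*Moreover, $g(y)\ne0$ if $g(x)\ne0$.*

**Proof.** The case $g(x)=0$ is trivial. Otherwise let $y=y_j$, $a=\|g(y)\|$ and $d=\Lambda(x-y)\in Z_j$. If $a=0$, then (2.4) gives $y=x$, a contradiction.

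By (2.4) and Step 3, we have $\|P_jg(y)-d\|\le\theta a/4$ and $\|P_jg(y)\|\ge\theta a$. Hence $\|d\|\ge3\theta a/4$ and $\|P_jg(y)-d\|\le\|d\|/3$. It follows that

$$g(y)^Td=(P_jg(y))^Td\ge\tfrac23\|d\|^2\ge\tfrac38\theta^2a^2.$$

Division by $\Lambda$ gives (3.2). □

To show that the search returns quickly, we need a restriction on the values that a monotone mapping can take at nearby points. It is provided by the following volume inequality.

**Lemma 3.3.** *Let $\varphi:R^n\to R^n$ be continuously differentiable and monotone. Let $t,\delta>0$ and $0<\eta\le1$, and suppose that $\sigma_{r+1}(\varphi'(u))\le\eta t$ for all $u$. Let $q\ge r$, and suppose that $x,b_0,\dots,b_q\in R^n$ satisfy*

$$(\varphi(u)-b_i)^T\big(\varphi(u)+t(u-x)\big)\ge-\delta,\qquad\forall\,u\in R^n,\quad 0\le i\le q. \tag{3.3}$$

*Then the $q$-dimensional volume $V$ of the parallelepiped spanned by $b_0-b_q,\dots,b_{q-1}-b_q$ satisfies*

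$$V^2\le(q+1)^{q+1}(4\delta)^q\,\eta^{q-r}. \tag{3.4}$$

**Proof.** We may assume that $V>0$. By (F1) and the inverse function theorem, the mapping $u\mapsto\varphi(u)+t(u-x)$ has a continuously differentiable inverse $v\mapsto u(v)$ on $R^n$. Put $F(v)=\varphi(u(v))$. Then $F'(v)=A(A+tI)^{-1}$, where $A=\varphi'(u(v))$. Monotonicity gives

$$\|(A+tI)h\|^2\ge\|Ah\|^2+t^2\|h\|^2,\qquad\forall\,h\in R^n.$$

Consequently

$$\sigma_1(F'(v))\le1,\qquad \sigma_{r+1}(F'(v))\le\sigma_{r+1}(A)/t\le\eta. \tag{3.5}$$

Condition (3.3) becomes

$$F(v)^Tv\ge b_i^Tv-\delta,\qquad\forall\,v\in R^n,\quad0\le i\le q. \tag{3.6}$$

Let $c$ be the mean of $b_0,\dots,b_q$. Let $E$ be the $q$-dimensional span of the vectors $b_i-c$, and let $P$ be the orthogonal projector onto $E$. Define

$$S=\mathrm{conv}\{b_0-c,\dots,b_q-c\},\qquad \Omega=\{v\in E:(b_i-c)^Tv\le2\delta,\ 0\le i\le q\}.$$

The simplex $S$ has volume $V/q!$.

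To compute the volume of $\Omega$, put $\xi_i=2\delta-(b_i-c)^Tv$ and note that $\sum_{i=0}^q\xi_i=2\delta(q+1)$. The affine map $v\mapsto(\xi_0,\dots,\xi_{q-1})$ takes $\Omega$ onto

$$\Big\{\xi\ge0:\ \sum_{i<q}\xi_i\le2\delta(q+1)\Big\}.$$

The absolute value of its determinant is the volume spanned by $b_0-c,\dots,b_{q-1}-c$, which equals $V/(q+1)$. Thus $\Omega$ is a simplex with $0$ in its interior relative to $E$, and

$$\mathrm{vol}(\Omega)=\frac{(q+1)^{q+1}(2\delta)^q}{q!\,V}. \tag{3.7}$$

Define $\Phi:E\to E$ by $\Phi(v)=P(F(v)-c)$, and fix $b\in\frac12S$. At a boundary point $v$ of $\Omega$, some index $i$ satisfies $(b_i-c)^Tv=2\delta$. Then (3.6) gives $\Phi(v)^Tv\ge\delta$, while $b^Tv\le\delta$. By (F2), $\Phi-b$ has a zero in $\Omega$. Hence $\frac12S\subset\Phi(\Omega)$.

The singular values of $\Phi'$ are at most the corresponding singular values of $F'$. So (3.5) gives $|\det\Phi'|\le\eta^{q-r}$, and therefore

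$$\frac{V}{2^qq!}\le\mathrm{vol}(\Phi(\Omega))\le\int_\Omega|\det\Phi'(v)|\,dv\le\eta^{q-r}\,\mathrm{vol}(\Omega).$$

Together with (3.7), this proves (3.4). □

We can now bound the length of the search.

**Lemma 3.4.** *Let Assumption 3.1 and (3.1) hold. For every $x$, Algorithm 2.1 executes Step 4 at most $N$ times. It uses $O(N^2\log(NK))$ evaluations of $g$ and $O(n+N^2)$ storage.*

**Proof.** Let $g(x)\ne0$. Call an index $j$ *unsuccessful* if Step 4 is executed for it, and write $a_j=\|g(y_j)\|$. For an unsuccessful index, Step 3 and (2.4) give

$$\|P_jg(y_j)\|<\theta a_j,\qquad \|y_j-x\|\le\frac{5\theta^2a_j}{4\ell},\qquad \tfrac45a_j^2\le\|w_j\|^2\le a_j^2. \tag{3.8}$$

By Lipschitz continuity, $|a_j-\|g(x)\||\le L\|y_j-x\|$. The second inequality in (3.8) then gives $\|g(x)\|\le Ka_j$, and the second inequality in (2.4) gives $a_j\le K\|g(x)\|$. Thus the numbers $a_j$ are covered by at most

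$$\lfloor2\log_2K\rfloor+1\le3\log_2K$$

intervals of the form $[\rho,2\rho)$.

Put $q=\lfloor2r\log_2(30N)\rfloor$. Then $r\le q\le N$ and

$$2^q>(450N^2)^r. \tag{3.9}$$

By (3.1), it suffices to prove that each interval contains $a_j$ for at most $q$ unsuccessful indices. Suppose instead that $j_0<\dots<j_q$ are unsuccessful and that $a_{j_i}\in[\rho,2\rho)$ for all $i$. Set $b_i=w_{j_i}$, and let $V$ be the volume in Lemma 3.3.

We first bound $V$ from below. If $i<k$, then $z_{j_i}\in Z_{j_k}$, and so $z_{j_i}^Tb_k=0$. The $q\times q$ matrix with entries

$$z_{j_i}^T(b_k-b_q),\qquad 0\le i,k<q,$$

is therefore triangular. By (2.2), its $i$th diagonal entry is at least $\|b_i\|/\sqrt N$. The $z_{j_i}$ are unit vectors, so Hadamard's inequality shows that its determinant is at most $V$. By (3.8),

$$V^2\ge\Big(\frac{4\rho^2}{5N}\Big)^q. \tag{3.10}$$

Next we bound $V$ from above. Put

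$$\varphi(u)=g(u)+\ell(u-x),\qquad t=\frac{\ell}{\theta^2},\qquad \eta=2\theta^2=\frac1{450N^2}.$$

Then $\varphi$ is $\ell$-strongly monotone and $\sigma_{r+1}(\varphi'(u))\le2\ell=\eta t$. Let $j$ be one of the chosen indices. By (3.8), the vector

$$e_j=\varphi(y_j)-w_j=P_jg(y_j)+\ell(y_j-x)$$

has norm at most $2\theta a_j$. Hence, for all $u$,

$$t(\varphi(u)-w_j)^T(u-y_j)\ge t\big(\ell\|u-y_j\|^2-\|e_j\|\,\|u-y_j\|\big)\ge-\frac{t\|e_j\|^2}{4\ell}\ge-a_j^2.$$

From (3.8) we also have $\|w_j+t(y_j-x)\|\le\frac94a_j$. Writing $h=\varphi(u)-w_j$, we obtain

$$\begin{aligned}
h^T\big(\varphi(u)+t(u-x)\big)&=\|h\|^2+h^T\big(w_j+t(y_j-x)\big)+t\,h^T(u-y_j)\\
&\ge-\tfrac14\big(\tfrac94a_j\big)^2-a_j^2\ \ge\ -10\rho^2.
\end{aligned}$$

So (3.3) holds with $\delta=10\rho^2$. Since $(q+1)^{q+1}\le(4q)^q\le(4N)^q$, Lemma 3.3 gives

$$V^2\le(160N\rho^2)^q\,\eta^{q-r}.$$

Comparison with (3.10) yields

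$$1\le(200N^2\eta)^q\,\eta^{-r}\le2^{-q}(450N^2)^r,$$

which contradicts (3.9).

Thus there are at most $N$ unsuccessful indices. The bounds on evaluations and storage follow from Lemma 3.1 and the Remark in Section 2. □

The main result follows.

**Theorem 3.1.** *Let Assumption 3.1 and (3.1) hold. From any starting point, the iterates of Algorithm 2.2 satisfy*

$$\|x_{k+1}-x^*\|^2\le(1-\beta\mu)\|x_k-x^*\|^2. \tag{3.11}$$

*The algorithm stores $O(n+N^2)$ numbers, and it reaches $\|g(x_k)\|\le\varepsilon\|g(x_0)\|$ after*

$$O\Big(N^5\log(NK)\,\frac\ell\mu\,\log\frac{2L}{\mu\varepsilon}\Big)$$

*evaluations of $g$.*

**Proof.** Suppose that the algorithm does not stop at $x_k$, and let $y=\mathcal S(x_k)$. By Lemma 3.2, $\alpha_k$ is well defined and $\alpha_k\ge\beta$. The definition of $\alpha_k$ gives

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\alpha_kg(y)^T(x_k-y)-2\alpha_kg(y)^T(y-x^*).$$

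Since $\Lambda\ge3\mu$, (3.2) gives $g(y)^T(x_k-y)\ge2\mu\|x_k-y\|^2$. Strong monotonicity gives $g(y)^T(y-x^*)\ge\mu\|y-x^*\|^2$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\beta\mu\big(\|x_k-y\|^2+\|y-x^*\|^2\big),$$

which implies (3.11). It follows that

$$\|g(x_k)\|\le\frac L\mu(1-\beta\mu)^{k/2}\|g(x_0)\|.$$

By (2.3), $1/(\beta\mu)=O(N^3\ell/\mu)$. The algorithm therefore stops after $O(N^3(\ell/\mu)\log(2L/(\mu\varepsilon)))$ iterations. Lemma 3.4 bounds the cost and the storage of each iteration. □

For symmetric Jacobians we recover the square root in (1.2).

**Theorem 3.2.** *Let Assumption 3.1 and (3.1) hold, and let $J(x)$ be symmetric for all $x$. From any starting point, the iterates of Algorithm 2.3 satisfy*

$$\|g(x_k)\|^2\le\frac{2L}\mu(1+\tau)^{-k}\|g(x_0)\|^2. \tag{3.12}$$

*The algorithm stores $O(n+N^2)$ numbers, and it reaches $\|g(x_k)\|\le\varepsilon\|g(x_0)\|$ after*

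$$O\Big(N^{7/2}\log(NK)\,\sqrt{\frac\ell\mu}\,\log\frac{2L}{\mu\varepsilon}\Big)$$

*evaluations of $g$.*

**Proof.** We have $g=\nabla f$ for a $\mu$-strongly convex function $f$ with $f(x^*)=0$. Put

$$\mathcal E_k=f(x_k)+\frac\mu2\|v_k-x^*\|^2,$$

and write $y=x_{k+1}$ and $h=g(y)$. Convexity between $y$ and $x_k$, and strong convexity between $y$ and $x^*$, give

$$(1+\tau)f(y)-f(x_k)\le h^T(y-x_k)+\tau h^T(y-x^*)-\frac{\tau\mu}2\|y-x^*\|^2. \tag{3.13}$$

The point $v_{k+1}$ minimizes the quadratic

$$Q(u)=\frac\mu2\|u-v_k\|^2+\frac{\tau\mu}2\|u-y\|^2+\tau h^T(u-y).$$

Dropping the middle term and minimizing the rest shows that

$$Q(v_{k+1})\ge\tau h^T(v_k-y)-\frac\beta2\|h\|^2.$$

Hence

$$\frac{(1+\tau)\mu}2\|v_{k+1}-x^*\|^2=Q(x^*)-Q(v_{k+1})\le Q(x^*)-\tau h^T(v_k-y)+\frac\beta2\|h\|^2. \tag{3.14}$$

Adding (3.13) and (3.14) and using (3.2), we obtain

$$(1+\tau)\mathcal E_{k+1}-\mathcal E_k\le(1+\tau)h^T(y-\bar x_k)+\frac\beta2\|h\|^2\le0.$$

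Since $\mathcal E_0\le\|g(x_0)\|^2/\mu$ and $\|g(x_k)\|^2\le2Lf(x_k)$, inequality (3.12) follows. Finally, $\tau\le1$ and $1/\tau=O(N^{3/2}\sqrt{\ell/\mu})$. Lemma 3.4 completes the proof. □

A standard regularization extends Theorem 3.1 to mappings that are merely monotone.

**Corollary 3.1.** *Let $g$ be continuously differentiable and monotone, let Assumption 3.1(ii) hold with $0<\ell\le L$, and let (3.1) hold. Suppose that $g$ has a zero within a known distance $D$ of $x_0$, and let $0<\varepsilon\le\ell D$. Then a point $x$ with $\|g(x)\|\le\varepsilon$ can be found with $O(n+N^2)$ storage and*

$$O\Big(N^5\log(NK)\,\frac{\ell D}\varepsilon\,\log\frac{2LD}\varepsilon\Big)$$

*evaluations of $g$.*

**Proof.** Let $x^*$ be such a zero. Put $\mu=\varepsilon/(3D)$ and $\tilde g(x)=g(x)+\mu(x-x_0)$. Then $\tilde g$ satisfies Assumption 3.1 with $2\ell$ and $2L$ in place of $\ell$ and $L$, which leaves $K$ unchanged. By monotonicity, its zero $\tilde x$ satisfies $(\tilde x-x_0)^T(\tilde x-x^*)\le0$. Hence $\|\tilde x-x_0\|\le D$.

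If $\|\tilde g(x)\|\le\varepsilon/3$, then $\|x-\tilde x\|\le D$, and so

$$\|g(x)\|\le\varepsilon/3+2\mu D=\varepsilon.$$

Since $\|\tilde g(x_0)\|\le LD$, it suffices to apply Theorem 3.1 to $\tilde g$ with relative tolerance $\varepsilon/(3LD)$. □

## 4. An example and a lower bound

Assumption 3.1 covers problems whose stiff directions lie in no fixed proper subspace.

**Example 4.1.** Let $g_0$ be continuously differentiable, $\mu$-strongly monotone and $\ell_0$-Lipschitz. Let $c_1,\dots,c_r$ be convex and twice continuously differentiable, with $\|\nabla c_i\|\le1$ and $\|\nabla^2c_i\|\le\ell_1$. A smoothed penalty for the constraints $c_i(x)\le0$ leads to

$$g(x)=g_0(x)+\sum_{i=1}^r\chi'(c_i(x))\nabla c_i(x),\qquad \chi(s)=\omega\log(1+e^{s/\omega}),$$

where $\omega>0$ is small. We have $0\le\chi'\le1$ and $0\le\chi''\le1/(4\omega)$. Thus $J(x)$ is the sum of a matrix of norm at most $\ell_0+r\ell_1$ and a matrix of rank at most $r$. Assumption 3.1 holds with

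$$\ell=\ell_0+r\ell_1,\qquad L=\ell+\frac r{4\omega}.$$

The bound of Theorem 3.1 is therefore polylogarithmic in $1/\omega$, although the method sees only the sum $g$. For $r=1$ and $c_1(x)=\sqrt{1+\|x\|^2}-2$, the stiff direction takes every orientation as $x$ moves over the constraint surface. The Lipschitz constant of $J$ is then of order $\omega^{-2}$.

In (1.2) the cost of the outliers is added to $\sqrt{\ell/\mu}$, whereas in Theorem 3.2 it multiplies $\sqrt{\ell/\mu}$. The last theorem shows that this difference is necessary. We use the classical resisting oracle for a maximum of affine functions [14], smoothed locally as in [9]. The smoothing is chosen to control $\sigma_{r+1}$.

**Theorem 4.1.** *Let $r,T\ge1$ and $n\ge2T$ be integers, and let $\mu>0$. Put*

$$p=2+\log(r+1),\qquad \ell=\mu+\frac{4ep\mu T^2}{r+1},\qquad L=\mu+4ep\mu T^2.$$

*Consider any deterministic method, with unlimited storage, that learns about $g$ by evaluating it at points $x_0=0,x_1,x_2,\dots$. There is a mapping $g$ with symmetric Jacobian that satisfies Assumption 3.1 and*

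$$\|g(x_0)\|=1,\qquad \|g(x_j)\|\ge\frac1{\sqrt{2T}},\quad 0\le j<T.$$

**Proof.** Put $\omega=1/(4\mu T^2)$ and $s_+=\max\{s,0\}$. For $u\in R^T$ define the convex function

$$\psi(u)=\min_{t\in R}\Big\{t+\frac\omega{p+1}\sum_{i=1}^T\Big(\frac{(u_i-t)_+}\omega\Big)^{p+1}\Big\}.$$

Write $a_i=(u_i-t)_+/\omega$. The minimizing $t$ is the unique solution of $\sum_ia_i^p=1$, and it is continuously differentiable in $u$ by the implicit function theorem. Since $a_i\le1$, we have $t\ge\max_iu_i-\omega$. Using also the trial value $t=\max_iu_i$, we get

$$\max_iu_i-\omega\le\psi(u)\le\max_iu_i. \tag{4.1}$$

Moreover, $\partial\psi/\partial u_i=a_i^p$. A component with $u_i\le\max_ku_k-\omega$ has $a_i=0$, and it does not affect $t$ or $\nabla\psi$.

Let $B=\mathrm{diag}(pa_i^{p-1}/\omega)$, and let $\mathbf 1$ be the vector of ones. Differentiation gives

$$0\preceq\nabla^2\psi=B-\frac{B\mathbf 1\mathbf 1^TB}{\mathbf 1^TB\mathbf 1}\preceq B.$$

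At most $r$ of the numbers $a_i^p$ exceed $1/(r+1)$, and $(r+1)^{1/p}\le e$. Hence

$$\sigma_1(\nabla^2\psi)\le\frac p\omega,\qquad \sigma_{r+1}(\nabla^2\psi)\le\frac{ep}{\omega(r+1)}. \tag{4.2}$$

For orthonormal vectors $b_1,\dots,b_T\in R^n$ define

$$u_i(x)=b_i^Tx-(i-1)\omega,\qquad f(x)=\psi(u(x))+\frac\mu2\|x\|^2,\qquad g=\nabla f.$$

By (4.2), $g$ satisfies Assumption 3.1.

We choose the $b_i$ while the method runs. When $x_j$ is queried, choose a unit vector $b_{j+1}$ orthogonal to $b_1,\dots,b_j$ and to $x_0,\dots,x_j$. This is possible because $n\ge2T$. With this rule,

$$u_{j+1}(x_j)=-j\omega,\qquad u_i(x_j)\le u_{j+1}(x_j)-\omega\quad\text{for }i>j+1.$$

Thus $g(x_j)$ depends only on $b_1,\dots,b_{j+1}$, and the construction is consistent. In particular, $g(x_0)=b_1$.

By (4.1), $f(x_j)\ge-T\omega=-1/(4\mu T)$ for $j<T$. At the point $-(\mu T)^{-1}\sum_ib_i$, the value of $f$ is at most $-1/(2\mu T)$. Strong convexity now gives

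$$\|g(x_j)\|^2\ge2\mu\big(f(x_j)-\min f\big)\ge\frac1{2T}.\qquad\square$$

In Theorem 4.1 we have $L\le(r+1)\ell$ and

$$T=\sqrt{\frac{(r+1)(\ell/\mu-1)}{4e(2+\log(r+1))}}.$$

Take $T=r^{k+1}$ and $\varepsilon=1/(2\sqrt T)$, with $k$ a fixed positive integer, and let $r\to\infty$. Then $\log(L/(\mu\varepsilon))=O(\log r)$, while

$$r^k+\sqrt{\ell/\mu}=O\big(T\sqrt{(\log r)/r}\big).$$

So no deterministic method has a bound of the form $r^k+\sqrt{\ell/\mu}$ times a fixed power of $\log(rL/(\mu\varepsilon))$. Up to logarithmic factors, the best power of $r$ multiplying $\sqrt{\ell/\mu}$ lies between $1/2$ and $7/2$. Its exact value remains open.
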